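\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\arcs}{\mathcal{A}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mlin}{M^{\mathrm{lin}}}

\title{Consensus averaging with noise of known covariance:\\
a dichotomy for all deterministic protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nodes of a connected graph wish to average their bounded
measurements using power-limited broadcasts. The link noise is
additive, has zero mean, is uncorrelated across rounds, and has a known
covariance $\Sigma$ across links; its law is otherwise arbitrary. For
every graph and every $\Sigma$, we prove that the smallest worst-case
mean-squared error of a deterministic $n$-round protocol either is of
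order $1/n$ or decays at least exponentially. The slow case occurs
exactly when noise in the range of $\Sigma$ can hide a disagreement
across some cut. Linear protocols obey the same dichotomy with
real-valued potentials in place of cuts, and can be exponentially worse
already on three nodes. For node-based noise on non-bipartite graphs,
we determine the optimal exponent up to an absolute constant factor; it
is governed by a toughness parameter rather than the spectral gap. For
node-based noise with bounded degree and fixed signal-to-noise ratio, we
also find the optimal number of rounds up to constants.
\end{abstract}

\section{Introduction}

In distributed averaging, each node of a network holds a number, and
all nodes must learn the mean by talking to their neighbors. The
problem goes back to early work on agreement~\cite{DeGroot,Tsitsiklis}.
Over perfect links, simple linear iterations solve it with an error
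that decays exponentially in the number $n$ of rounds~\cite{Boyd}. With
additive noise on the links, the same iterations drift away from the
mean~\cite{Xiao}.

Rajagopal and Wainwright~\cite{RW} asked what can be achieved over
general noisy channels, described by the covariance structure of the
noise. They analyzed damped linear updates, obtained a mean-squared
error (MSE) of order $1/n$ with a constant controlled by the spectral
gap, and regarded this order as natural because each node collects
order $n$ noisy observations. Under additive noise that rate describes
the disagreement between nodes: the common limit of damped updates is
in general a random variable, not the mean itself~\cite{KarMoura}.
Noorshams and Wainwright~\cite{NW} reduced the dependence on the graph
to roughly the diameter for cycles, grids and random geometric graphs,
with running time still polynomial in the inverse accuracy. Coding
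gives much faster convergence~\cite{RS,Carli}, and information-theoretic
limits are known~\cite{Ayaso,XuRaginsky}, but these results assume
memoryless channels. That is far more than knowledge of a covariance.

This paper determines when the order $1/n$ is a real barrier, given
only the covariance $\Sigma$ of the link noise and a limit on the
expected transmit power. Our results are as follows.
\begin{itemize}
\item For every connected graph and every $\Sigma$, the minimax MSE of
deterministic protocols is $\Theta(1/n)$ if the graph has what we call
a masked cut, and is at most $e^{-cn}$ otherwise. No intermediate rate
occurs.
\item For linear protocols the same two alternatives hold, with a
different criterion that amounts to a rank computation.
\item For the node-based noise model of~\cite{RW} on a non-bipartite
graph, we find the best exponent up to an absolute constant factor, at
every signal-to-noise ratio.
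\end{itemize}

Several of our tools have precedents in the study of feedback.
Noiseless feedback lets a linear scheme refine its error
geometrically~\cite{SK}, and Domanovitz et al.~\cite{Domanovitz} showed
how to pipeline this refinement along a line of relays. Geometric
rescaling is also used in quantized consensus~\cite{Li}, where a sender
knows what was received. When all noises are independent and the
feedback is noisy, this gain disappears for linear
schemes~\cite{Elias,KLW07}. Perfectly correlated noises are known to
help in particular broadcast and relay channels~\cite{GLSW,Guo}. In our
setting there is no separate feedback link, and the exact relations
among the noises may involve terms that no single node observes. Our
nonlinear protocol adapts the zooming of Brockett and
Liberzon~\cite{BL} and the use of high power on rare events~\cite{GN}.
Our lower bounds paste executions together, as in the scenario
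arguments of Fischer, Lynch and Merritt~\cite{FLM}.

Section~\ref{SecSetup} describes the model. Section~\ref{SecMain} states
the results and works out their consequences for particular noise models
and graphs. Sections~\ref{SecProofOne} and~\ref{SecProofTwo} prove the two
theorems, and Section~\ref{SecDiscuss} discusses what remains open.

\medskip
\noindent{\bf Comment on notation:} For a real random variable $X$, we
write $\|X\|=(\E X^2)^{1/2}$. The Euclidean and maximum norms of a
vector are $|\cdot|$ and $|\cdot|_\infty$. The indicator of a set $S$ is
$\one_S$, and $\one$ is the vector of all ones. Logarithms are natural.

\section{Problem set-up}
\label{SecSetup}

\subsection{Protocols}

Let $G=(V,E)$ be a connected simple graph with $m\ge2$ nodes,
neighborhoods $N(v)$ and diameter $D$. Let $\arcs$ be the set of links,
meaning ordered pairs $(u,v)$ of adjacent nodes. Node $v$ holds
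$x(v)\in[-1,1]$, and the goal is $\bar x=\frac1m\sum_v x(v)$. In round
$\tau=1,\dots,n$, each node $u$ broadcasts a real number $s_\tau(u)$,
and each neighbor $v$ receives
\[
y_\tau(u,v)=s_\tau(u)+\xi_\tau(u,v).
\]
The \emph{view} of a node consists of its measurement and everything it
has received so far. A \emph{protocol} specifies each broadcast of a
node $v$, and its final estimate $\theta(v)$, as a Borel function of its
view. These functions may depend on the graph, the covariance and the
horizon $n$. Protocols are deterministic unless stated otherwise. A
protocol is \emph{linear} if all these functions are linear; the damped
updates of~\cite{RW} for additive noise have this form.

\subsection{Communication and noise models}

Fix a positive semidefinite matrix $\Sigma$ indexed by $\arcs$, and let
$Z\subseteq\R^{\arcs}$ be its range. A law for $\xi=(\xi_1,\dots,\xi_n)$
is \emph{admissible} if
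\begin{equation}
\label{EqnAdm}
\E\xi=0\qquad\text{and}\qquad \operatorname{Cov}(\xi)\preceq I_n\otimes\Sigma .
\end{equation}
In particular, $\xi_\tau\in Z$ almost surely. Fix $P>0$. We require
$\E s_\tau(u)^2\le P$ for all $\tau,u,x$ and all admissible laws. The
\emph{risk} of a protocol is the supremum of $\E(\theta(v)-\bar x)^2$
over nodes, inputs and admissible laws. Let $M_n$ be the infimum of the
risk over $n$-round protocols, and $\Mlin_n$ the infimum over linear
ones.

Requiring equality in~\eqref{EqnAdm} would change nothing. Indeed, an
admissible law with covariance $C$ can be mixed, with weight $\epsilon$,
with the centered Gaussian law of covariance
$(I_n\otimes\Sigma-(1-\epsilon)C)/\epsilon$. The mixture has covariance
$I_n\otimes\Sigma$ and retains at least a fraction $1-\epsilon$ of the
expectation of any nonnegative function.

Admissible noise need not be independent across rounds, and our MSE
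lower bounds for nonlinear protocols use this freedom. For a linear
protocol, power and MSE depend only on second moments. Hence $\Mlin_n$
is also the optimal linear risk under i.i.d.\ $N(0,\Sigma)$ noise.

The two additive models of~\cite{RW} correspond to the following
covariances.

\smallskip
\noindent{\bf Additive edge-based noise (AEN):} $\Sigma=\sigma^2I$, with
$\sigma>0$.

\smallskip
\noindent{\bf Additive node-based noise (ANN):} The entry of $\Sigma$
for two links is $\sigma^2>0$ if they have the same sender, and zero
otherwise. Equivalently, $\xi_\tau(u,v)=\xi_\tau(u)$, where the array
$(\xi_\tau(u))$ has covariance at most $\sigma^2I$. All neighbors of $u$
hear the same value $y_\tau(u)$, which $u$ itself does not observe. We
write $\gamma=P/\sigma^2$ for the signal-to-noise ratio.

\section{Main result and consequences}
\label{SecMain}

\subsection{Statement of main result}

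For a \emph{potential} $f\in\R^V$ and a node $u$, define
$\nabla_uf\in\R^{\arcs}$ by
\[
(\nabla_uf)(u',v)=\begin{cases} f(v)-f(u)&\text{if }u'=u,\\ 0&\text{otherwise.}\end{cases}
\]
If $u$ broadcasts $f(u)$, this is the noise that makes every neighbor $v$
hear $f(v)$ and leaves the other links alone. We call $f$ \emph{masked}
if $\nabla_uf\in Z$ for every $u$. The masked potentials form a linear
space containing the constants. A \emph{masked cut} is a set $S$, with
$\emptyset\ne S\ne V$, whose indicator $\one_S$ is masked.

\begin{theorem}
\label{ThmMain}
Fix a connected graph $G$, a covariance $\Sigma$ and a power $P$. The
following hold for all sufficiently large $n$, with positive constants
depending on $(G,\Sigma,P)$.
\begin{itemize}
\item[(a)] If there is a masked cut, then $M_n=\Theta(1/n)$. Otherwise
$M_n\le e^{-cn}$.
\item[(b)] If there is a nonconstant masked potential, then
$\Mlin_n=\Theta(1/n)$. Otherwise $\Mlin_n\le e^{-cn}$.
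\end{itemize}
\end{theorem}

Which alternative holds depends on the range of $\Sigma$, and not on the
size of the noise or the power. In the fast cases, restarting the
protocol with doubling horizons keeps the MSE exponentially small at
all large times. By the Borel--Cantelli lemma, every node then converges
almost surely to $\bar x$ itself.

\subsection{Some consequences}

\begin{corollary}[Specific covariances]
\label{CorModels}
\mbox{}
\begin{itemize}
\item[(a)] If $\Sigma$ is nonsingular, as in the AEN model, then $M_n$
and $\Mlin_n$ are both $\Theta(1/n)$.
\item[(b)] In the ANN model, both are $\Theta(1/n)$ if $G$ is bipartite,
and both are at most $e^{-cn}$ otherwise.
\item[(c)] If $\Sigma$ forces $\xi_\tau(u,v)=\xi_\tau(v,u)$ on every
edge, then both are at most $e^{-cn}$.
\item[(d)] Let $G$ be a star with center $o$ and at least two leaves.
Suppose $Z$ is the hyperplane $\sum_{v\ne o}w_v\,\xi(o,v)=0$. Then
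$\Mlin_n=\Theta(1/n)$, whereas $M_n\le e^{-cn}$ unless the $w_v$ sum to
zero over some nonempty set of leaves.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), every potential is masked. In (b), $f$ is masked if and only if
it is constant on each neighborhood. This means that it is constant on
$V$ if $G$ is not bipartite, and on each side if $G$ is bipartite. In
(c), $\nabla_uf$ vanishes on $(v,u)$, so a masked $f$ has $f(v)=f(u)$ on
every edge. In (d), the only condition is
$\sum_vw_v(f(v)-f(o))=0$, whose solutions have dimension $m-1\ge2$. The
complement of a masked cut is masked, so it suffices to consider sets
$S$ of leaves. Such a set is masked exactly when $\sum_{v\in S}w_v=0$.
\end{proof}

Part (a) confirms the order $1/n$ anticipated in~\cite{RW}, even against
arbitrary deterministic coding. Part (d) separates linear from nonlinear
protocols on the three-node path, by taking $w=(1,1)$. It also shows, by
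reduction from the zero-sum subset problem, that deciding whether a
rational $\Sigma$ has a masked cut is NP-complete.

The cut criterion also has a meaning for memoryless Gaussian noise.
There, ordinary coding makes the MSE exponentially small on every
graph, and the criterion governs reliability instead.

\begin{corollary}[Gaussian noise]
\label{CorGauss}
Let the $\xi_\tau$ be i.i.d.\ $N(0,\Sigma)$, impose the power constraint
under this law only, and allow randomized protocols. Let $p_n$ be the
infimum over protocols of
$\sup_{x,v}\mathbb{P}(|\theta(v)-\bar x|\ge1/2)$. For large $n$, we have
$p_n\ge e^{-Cn}$ if there is a masked cut, and $p_n\le\exp(-e^{cn})$
otherwise. The constants $c,C>0$ depend on $(G,\Sigma,P)$.
\end{corollary}

The proof is in Appendix~\ref{AppGauss}.

\subsection{Scaling behavior for specific graph classes}

The scaling laws and simulations of~\cite{RW} concern the ANN model, for
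which we can identify the dependence on the graph. Given a partition
$\Part$ of $V$ into $|\Part|\ge2$ nonempty parts, let $U(\Part)$ be the
set of nodes that have neighbors in two different parts. Define
\[
\kappa(G)=\min_{\Part}\frac{|U(\Part)|}{|\Part|},
\]
an analogue of Chv\'atal's toughness~\cite{Chvatal}. The partition into
singletons gives $\kappa\le1$. As in Corollary~\ref{CorModels}(b),
$\kappa=0$ exactly when $G$ is bipartite.

\begin{theorem}
\label{ThmANN}
There is an absolute constant $c_0>0$ such that, in the ANN model, for
every connected non-bipartite $G$ and every $\gamma>0$,
\[
c_0\,\kappa(G)\log(1+\gamma)\le\liminf_{n\to\infty}\frac1n\log\frac1{\Mlin_n}
\le\limsup_{n\to\infty}\frac1n\log\frac1{M_n}\le\kappa(G)\log(1+\gamma).
\]
\end{theorem}

\noindent{\bf Regular graphs.} Every connected $d$-regular non-bipartite
graph has $\kappa=1$. To see this, fix $\Part$ and a part $C$. There are
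$d|C|$ links into $C$, and each sender outside $U(\Part)$ accounts for
$0$ or $d$ of them. So the number of links from $U(\Part)$ into $C$ is a
multiple of $d$. It is not zero, since otherwise $\one_C$ would be
constant on every neighborhood. Summing over $C$ gives
$d|U(\Part)|\ge d|\Part|$. Thus an odd cycle, whose spectral gap is
$\Theta(1/m^2)$, has the same exponent as a complete graph up to an
absolute factor.

\smallskip
\noindent{\bf A star with one extra edge.} Join two leaves of a star.
The normalized Laplacian has spectral gap $\Theta(1)$, but the partition
into singletons gives $\kappa\le3/m$.

\smallskip
For bounded degrees we can treat all accuracies at once. Let $T(\delta)$
be the least $n$ with $M_n\le\delta$.

\begin{corollary}[Bounded degree]
\label{CorTime}
In the ANN model, fix $\gamma$ and a bound $\Delta$ on the degrees.
Uniformly over connected graphs and $0<\delta\le1/8$,
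\[
T(\delta)=\begin{cases}\Theta\big(D+\log(1/\delta)\big)&\text{if $G$ is not bipartite,}\\
\Theta\big(D+1/(m\delta)\big)&\text{if $G$ is bipartite.}\end{cases}
\]
Linear protocols attain both orders.
\end{corollary}

The proof is in Appendix~\ref{AppTime}. For the even cycle, the square
lattice and bounded-degree bipartite expanders, the iteration counts
in~\cite{RW} are of order $m^2/\delta$, $m/\delta$ and $1/\delta$. The
optimal counts are of order $m$, $\sqrt m$ and $\log m$ respectively,
plus $1/(m\delta)$ in each case.

\section{Proof of Theorem~\ref{ThmMain}}
\label{SecProofOne}

We first prove the two lower bounds. We then introduce two communication
primitives, and use them to build the linear and nonlinear protocols.

\subsection{Lower bounds}
\label{SecLower}

For $z\in Z^n$, put $Q(z)=\sum_\tau z_\tau^T\Sigma^+z_\tau$, where
$\Sigma^+$ is the pseudoinverse. Write $\theta(v;x,z)$ for the output of
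$v$ on input $x$ when the noise equals $z$.

\begin{lemma}
\label{LemPath}
If a protocol has risk at most $\delta$, then for all $v$, $x$ and
$z\in Z^n$,
\[
(\theta(v;x,z)-\bar x)^2\le\delta\,(1+Q(z)).
\]
\end{lemma}

\begin{proof}
Zero noise is admissible, which settles $z=0$. Otherwise put $Q=Q(z)$.
Let $\xi=z$ with probability $1/(1+Q)$, and $\xi=-z/Q$ with the
remaining probability. This law has mean zero and covariance $zz^T/Q$.
Since $z$ is in the range of $I_n\otimes\Sigma$, the Cauchy--Schwarz
inequality gives $zz^T\preceq Q\,(I_n\otimes\Sigma)$. So the law is
admissible, and the claim follows by keeping only the event $\xi=z$ in
the MSE.
\end{proof}

Consider a protocol of risk $\delta$. Let $s^\pm_\tau(u)$ be its
broadcasts in the noiseless executions on the inputs $\pm\one$. We have
$|s_\tau^\pm(u)|\le\sqrt P$, and every output on the input $\one$ is at
least $1-\sqrt\delta$.

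Suppose that $S$ is a masked cut. Passing to the complement, assume
$|S|\le m/2$. Take the input $x=2\one_S-\one$ and the noise
\begin{equation}
\label{EqnAttack}
z_\tau=\sum_u\big(s^+_\tau(u)-s^-_\tau(u)\big)\nabla_u\one_S\ \in Z.
\end{equation}
This noise turns $s^-$ into $s^+$ on links entering $S$, turns $s^+$
into $s^-$ on links leaving $S$, and vanishes elsewhere. By induction on
$\tau$, the nodes of $S$ have their views from the execution on $\one$,
and the other nodes have their views from the execution on $-\one$. A
node of $S$ therefore outputs at least $1-\sqrt\delta$, although
$\bar x\le0$. Lemma~\ref{LemPath} gives
$1-\sqrt\delta\le\sqrt{\delta(1+Q(z))}$, and hence
\begin{equation}
\label{EqnSlow}
\delta\ge\frac1{4(1+Q(z))}.
\end{equation}
Since $Q(z)=O(n)$ uniformly over protocols, $M_n=\Omega(1/n)$.

Now let the protocol be linear, and let $f$ be a nonconstant masked
potential. After shifting and scaling, $f$ has mean zero and
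$f(t)=|f|_\infty=1$ at some node $t$. Take $x=f$ and
$z_\tau=\sum_us^+_\tau(u)\nabla_uf\in Z$. If $u$ sends $f(u)s^+_\tau(u)$,
then its neighbor $v$ receives $f(v)s^+_\tau(u)$. By linearity and
induction, the view of each $v$ is $f(v)$ times its view in the
noiseless execution on $\one$. So $t$ outputs at least $1-\sqrt\delta$
while $\bar x=0$. Thus~\eqref{EqnSlow} holds again, and
$\Mlin_n=\Omega(1/n)$.

\subsection{Relays and tests}

Group the rounds into \emph{steps} of $r$ rounds. To send a number $a$
in a step, a node broadcasts $\sqrt P\,a/4$ in each round, and the
receivers average and rescale. This respects the power constraint
whenever $\|a\|\le4$. The resulting noise vector $\eta$ does not depend
on the signals, and~\eqref{EqnAdm} gives
\[
\eta\in Z\ \text{ a.s.},\qquad \big\||\eta|_\infty\big\|\le\epsilon:=4\sqrt{\operatorname{trace}(\Sigma)/(rP)}.
\]
By choosing a large constant $r$, we can make $\epsilon$ smaller than
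any given constant. We always take $\epsilon\le1/m$.

To \emph{relay} a number $b$ held by node $i$, with $\|b\|\le1$, pass it
down a spanning tree rooted at $i$. Each node forwards what it received
from its parent. After $m$ steps, each $v$ holds a number $h(v)$ with
$h(i)=b$ and $\|h(v)-b\|\le m\epsilon$.

Relaying all $m$ measurements with $r=\lfloor n/m^2\rfloor$, and
averaging at each node, gives
$M_n\le\Mlin_n\le m^2\epsilon^2=O(1/n)$. This completes the slow cases
of both parts.

To \emph{test} a vector $h\in\R^V$, where $v$ knows $h(v)$, use one step
for each node $u$. In that step, $u$ sends $h(u)$ and all other nodes
send zero. On each link $(u',v)$, the receiver forms a \emph{residual}
$e_u(u',v)$ by subtracting what it received from $h(v)$ if $u'=u$, and
from zero otherwise. If $\eta_u$ is the noise in that step, then
\begin{equation}
\label{EqnResid}
e_u=\nabla_uh-\eta_u,\qquad \eta_u\in Z.
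\end{equation}

\subsection{The fast case of Theorem~\ref{ThmMain}(b)}

Suppose that only constants are masked, and fix a node $t$. The
functionals $h\mapsto\langle c,\nabla_uh\rangle$, for $u\in V$ and
$c\in Z^\perp$, have the constants as their common kernel. They
therefore span all functionals that vanish on constants. Hence there
are $c_{i,u}\in Z^\perp$ with
\begin{equation}
\label{EqnDual}
h(i)-h(t)=\sum_u\langle c_{i,u},\nabla_uh\rangle\qquad\text{for all }i\in V,\ h\in\R^V.
\end{equation}

A stage starts with each $v$ holding a number $b(v)$ with
$\|b(v)\|\le1$. For each $i$, relay $b(i)$ to obtain a vector $h_i$, and
test $h_i$ to obtain residuals $e_{i,u}$. Node $v$ then computes
\[
b'(v)=2\sum_{i,u}\ \sum_{u'\in N(v)}c_{i,u}(u',v)\,e_{i,u}(u',v).
\]
By~\eqref{EqnResid} and~\eqref{EqnDual}, the test noise cancels from the
sum of these numbers, and almost surely
\[
\sum_vb(v)=\sum_ih_i(t)+\frac12\sum_vb'(v).
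\]
Each residual has norm at most $(2m+1)\epsilon$. For a small enough
constant $\epsilon$, we thus have $\|b'(v)\|\le1$, and the next stage can
start from $b'$.

Start from $b=x$. Node $t$ knows $\sum_ih_i(t)$ in each stage, so after
$k$ stages it knows $\bar x$ up to an error of norm at most $2^{-k}$.
Each stage takes $2m^2r$ rounds. Running the procedure for every $t$ in
turn gives $\Mlin_n\le4^{-\lfloor n/(2m^3r)\rfloor}$.

\subsection{The fast case of Theorem~\ref{ThmMain}(a)}
\label{SecEscalate}

Suppose that there is no masked cut. The residuals may now fail to
determine the errors. However, if the nodes disagree about a
\emph{bit}, then some node sees a large residual. We let that node raise
its signal level, which otherwise decays. Frequent errors then force
an exponentially large level, and a second moment bound makes this
exponentially unlikely.

Define the seminorm
\[
\psi(h)=\max_u\min_{z\in Z}|\nabla_uh-z|_\infty\ \le 2|h|_\infty .
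\]
By~\eqref{EqnResid}, a test of $h$ produces a residual of absolute value
at least $\psi(h)$. Our assumption says that
$\beta:=\min_{\emptyset\ne S\ne V}\psi(\one_S)$ is positive, and clearly
$\beta\le1$. Set
\[
\rho=4/\beta\ge4,\qquad K=2\rho^{16m}/\beta,\qquad K_1=7\cdot2^m\rho K.
\]
A \emph{level} is one of the numbers $1,\rho,\rho^2,\dots$. Each node
keeps a level $a(v)$, initially $1$. The following stage, of $4m$ steps,
attempts to deliver one bit from a source $i$ to all nodes.

\begin{enumerate}
\item For $m$ steps, each $v$ sends $a(v)$. If $y$ is the largest number
it receives in a step, it replaces $a(v)$ by the largest level not
exceeding $\max\{a(v),2y\}$.
\item The source sets $b(i)$ to its bit, and the other nodes set
$b(v)=0$. For $m$ steps, each $v$ sends $a(v)b(v)$. A node $v\ne i$ sets
$b(v)=1$ when it receives a number larger than $a(v)/2$. At the end, $v$
records $b(v)$.
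\item The nodes test the vectors $a$ and $ab=(a(v)b(v))_v$. Let $e(v)$
be the largest absolute residual seen by $v$.
\item Each $v$ replaces $a(v)$ by the smallest level that is at least
$\max\{a(v)/\rho,\ Ke(v)\}$.
\end{enumerate}

Call the stage \emph{bad} if some node records the wrong bit. Let $A$
and $A'$ be the largest levels at its start and end. Let $\nu$ be the
largest value of $|\eta|_\infty$ over its steps.

\begin{lemma}
\label{LemStage}
Whenever all step noises lie in $Z$:
\begin{itemize}
\item[(i)] $A'\ge A/\rho$, and $A'\ge\rho^{16m}A$ if the stage is bad;
\item[(ii)] $A'\le1+A/\rho+K_1\nu$, and every number sent lies in
$[0,A+K_1\nu]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a$ denote the levels after phase 1, and let $\hat A\ge A$ be their
maximum. Every number sent in the stage lies in $[0,\hat A]$.

(i) The first claim is immediate from phase 4. Suppose that the stage is
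bad. If $a$ is not constant, let $S=\{v:a(v)=\hat A\}$. Then
$|a/\hat A-\one_S|_\infty\le1/\rho$, so
$\psi(a)\ge(\beta-2/\rho)\hat A=\beta\hat A/2$. If $a$ is constant, then
$\psi(ab)\ge\beta\hat A$, because the source has the right bit and so
$b$ is a nonconstant indicator. In both cases some node has
$e(v)\ge\beta A/2$, which gives $A'\ge K\beta A/2=\rho^{16m}A$.

(ii) Since $a(v)/\rho$ is a level or is less than one, phase 4 gives
\begin{equation}
\label{EqnRound}
A'\le\max\Big\{1,\ \hat A/\rho,\ \rho K\max_ve(v)\Big\}.
\end{equation}
First suppose $\nu\le A/4$. In phase 1 no level exceeds $A$, because
$2(A+\nu)<\rho A$. A neighbor of a node at level $A$ reaches that level
in one step, because $2(A-\nu)\ge A$. Hence $a=A\one$. Phase 2 then
delivers the bit correctly, so both tested vectors are constant and
$e(v)\le\nu$. Both claims follow from $\hat A=A$ and~\eqref{EqnRound}.

Now suppose $\nu>A/4$. A step of phase 1 takes a maximum level $B$ to at
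most $2B+2\nu$. Hence $\hat A\le2^m(A+2\nu)\le6\cdot2^m\nu$, and
$e(v)\le\hat A+\nu\le7\cdot2^m\nu$. Thus $\hat A\le K_1\nu$ and
$A'\le1+K_1\nu$.
\end{proof}

We have $\|\nu\|\le2\sqrt m\,\epsilon$, so we may fix $r$ such that
$K_1\|\nu\|\le1$. By Lemma~\ref{LemStage}(ii), the triangle inequality
and induction, the largest level has norm at most $3$ at the end of
every stage. Every number sent then has norm at most $4$. The power
constraint therefore holds for any number of stages, under every
admissible law.

Fix an integer $L$. By Hoeffding's inequality, a Hamming ball of radius
$L/4$ contains at most a fraction $e^{-L/8}$ of $\{0,1\}^L$. The greedy
Gilbert--Varshamov construction thus gives at least $e^{L/8}$ codewords
at pairwise distance greater than $L/4$. Divide $[-1,1]$ into equal
intervals, one for each codeword. Each node sends the codeword of its
measurement, one bit per stage, for a total of $mL$ stages. Levels carry
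over between stages. Every node decodes each of the $m$ recorded words
to a nearest codeword, and outputs the mean of the corresponding
midpoints.

If at most $L/8$ stages are bad, then all decodings are correct and the
error is at most $e^{-L/8}$. Otherwise, by Lemma~\ref{LemStage}(i), the
largest final level satisfies
\begin{equation}
\label{EqnFail}
A_{\rm end}\ge\rho^{16m\cdot L/8-mL}=\rho^{mL}\ge4^L.
\end{equation}
Since $\|A_{\rm end}\|\le3$, this has probability at most
$9\cdot16^{-L}$. The error never exceeds $2$, so the risk is at most
$e^{-L/4}+36\cdot16^{-L}$. Taking $L=\lfloor n/(4m^2r)\rfloor$ completes
the proof of Theorem~\ref{ThmMain}. \qed

\section{Proof of Theorem~\ref{ThmANN}}
\label{SecProofTwo}

In the ANN model we index the noise by senders, so that
$Q(z)=|z|^2/\sigma^2$ for $z\in\R^{nm}$.

\subsection{Upper bound on the exponent}

We prove that for every $n\ge1$,
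\begin{equation}
\label{EqnConverse}
M_n\ge\frac{(1+\gamma)^{-\kappa n-1}}{26\,m^3n}.
\end{equation}
Fix a protocol of risk $\delta$ and a partition $V_1,\dots,V_k$
attaining $\kappa$, with associated set $U$. Run the protocol with
i.i.d.\ $N(0,\sigma^2)$ noise, giving every node of $V_j$ the measurement
$X_j$. Here $X_1,\dots,X_k$ are independent, uniform on $[-1,1]$, and
independent of the noise. Let $Y=(y_\tau(u):u\in U,\ \tau\le n)$. We
show that $Y$ determines every $X_j$ accurately.

Draw $Y$, and then draw $k$ executions independently from the
conditional law given $Y$. Mark them by superscripts $1,\dots,k$. Each
has the law of the original execution. For a node $v$, let $j(v)$ be the
index of its part, and $i(v)$ the index of a part containing one of its
neighbors. Define
\[
x(v)=X^{j(v)}_{j(v)},\qquad z_\tau(v)=y^{i(v)}_\tau(v)-s^{j(v)}_\tau(v).
\]
For each neighbor $w$ of $v$, we have
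$y_\tau^{i(v)}(v)=y_\tau^{j(w)}(v)$. If $v\in U$, this holds because the
executions share $Y$; otherwise it holds because $j(w)=i(v)$. By
induction on $\tau$, on input $x$ with noise $z$, each node $w$ has its
view from execution $j(w)$.

Since $\|z_\tau(v)\|\le2\sqrt P+\sigma$, we have
$1+\E Q(z)\le6mn(1+\gamma)$. Fix $j$, and take $t\in V_l$ with $l\ne j$.
Applying Lemma~\ref{LemPath} to each realization gives
\[
\E\Big(\theta^l(t)-\sum_{i=1}^k\frac{|V_i|}{m}X^i_i\Big)^2\le6mn(1+\gamma)\delta .
\]
Given $Y$, the variable $X^j_j$ is independent of all the other terms on
the left. Its coefficient is at least $1/m$, and so
\[
\E\operatorname{Var}(X_j\mid Y)\le\delta':=6m^3n(1+\gamma)\delta.
\]

We now bound the mutual information $I(X;Y)$ from both sides. The $X_j$
are independent with differential entropy $\log2$, and Gaussian laws
maximize entropy for a given variance. Hence
\[
I(X;Y)\ge\sum_jI(X_j;Y)\ge\frac k2\log\frac{2}{\pi e\,\delta'}.
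\]
Each coordinate of $Y$ has second moment at most $P+\sigma^2$. Given $X$
and the earlier rounds of $Y$, the entropy of the next round is at
least that of its fresh noise. Hence
$I(X;Y)\le\frac12n|U|\log(1+\gamma)$. Since $|U|=\kappa k$ and
$3\pi e<26$, these two bounds give~\eqref{EqnConverse}.

\subsection{A linear protocol}

Let $H$ be the graph on $V$ that joins two distinct nodes when they
have a common neighbor in $G$. If $G$ is not bipartite, then $H$ is
connected. Otherwise its components are the two sides of $G$. A
\emph{$q$-forest} consists of a spanning tree of each component of $H$,
together with a \emph{witness} for each tree edge. The witness is a
common neighbor in $G$ of the two endpoints, and no node may witness
more than $q$ edges.

\begin{lemma}
\label{LemForest}
A non-bipartite $G$ has a $q$-forest with $q=\lceil1/\kappa\rceil$.
\end{lemma}

\begin{proof}
We use the deficiency form of Rado's theorem~\cite{Rado,Perfect}: subsets
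$E_1,\dots,E_N$ of a matroid have an independent partial transversal of
size $d$ if and only if
$\operatorname{rank}(\bigcup_{j\in J}E_j)\ge|J|-N+d$ for every
$J\subseteq\{1,\dots,N\}$.

Work in the graphic matroid of $H$. For each node $w$, list the set of
pairs within $N(w)$ exactly $q$ times, so that $N=qm$. Take $d=m-1$.
Given $J$, let $W$ be the set of nodes with no copy in $J$, so that
$|J|\le q(m-|W|)$. The components of $(V,\bigcup_{j\in J}E_j)$ form a
partition $\Part$ with, say, $k$ parts. If $k\ge2$, then
$U(\Part)\subseteq W$, and so $q|W|\ge q\kappa k\ge k$. Whether or not
$k\ge2$, the rank is therefore
\[
m-k\ge m-1-q|W|\ge|J|-N+d.
\]
The resulting transversal is a spanning tree with the required witnesses.
\end{proof}

From here on, set $r=\lceil144/\gamma\rceil$ and
$\omega=\sqrt{r\gamma}/6\ge2$.

\begin{lemma}
\label{LemDeliver}
Suppose that $G$ has a $q$-forest whose trees have diameter at most
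$\ell$. Let $W$ be a component of $H$, and let each $v\in W$ hold a
random number $b(v)$ with $\|b(v)\|\le1$. For any fixed convex
combination $\bar b$ of these numbers and any integer $k\ge1$, a linear
protocol with $2r(q+1)(4\ell+k)$ rounds gives every node of $W$ an
estimate of $\bar b$ whose error has norm at most $\omega^{-k}$.
\end{lemma}

\begin{proof}
A \emph{slot} consists of $r$ rounds in which a node repeats one number
and its neighbors average. They all incur the same noise, of norm at
most $\sigma_r=\sigma/\sqrt r$. Note that $6\sigma_r\omega=\sqrt P$.

\emph{Loops.} We build an acyclic system of loops. A loop has a
\emph{writer}, an adjacent \emph{host}, and a list of predecessor loops
whose hosts are adjacent to its writer. Its value $\mu$ is a fixed
convex combination of the values of its predecessors and the writer's
own number, if it has one. It produces estimates $p_0=0,p_1,p_2,\dots$ of
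$\mu$, which are known to all neighbors of its host.

For update $j\ge1$, the writer forms $\hat\mu_j$ by replacing each
predecessor's value with that predecessor's estimate $p_{j+1}$. It sends
$g_j(\hat\mu_j-p_{j-1})$ in one slot, where $g_j=4\sigma_r\omega^j$. In
a later slot the host resends what it received. The host's neighbors,
including the writer, divide the result by $g_j$ and add it to
$p_{j-1}$. If $\eta,\eta'$ are the noises of the two slots, then
\[
p_j=\hat\mu_j+(\eta+\eta')/g_j .
\]

We claim that $\|p_j-\mu\|\le\omega^{-j}$ for all $j\ge0$. This is clear
for $j=0$. If the claim holds for the predecessors, then
$\|\hat\mu_j-\mu\|\le\omega^{-j-1}$, and hence
$\|p_j-\mu\|\le\omega^{-j-1}+\omega^{-j}/2\le\omega^{-j}$. It follows
that the writer's signal has norm at most
$4\sigma_r(\omega^{-1}+\omega)\le5\sigma_r\omega$. The host's signal has
norm at most $6\sigma_r\omega$. Both respect the power constraint.

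\emph{Arrangement.} Choose $o\in W$ and a neighbor $o'$ of $o$ in $G$.
Let $W'$ be the component of $H$ containing $o'$; it equals $W$ when $G$
is not bipartite. We use three kinds of loops.
\begin{itemize}
\item Root the tree of $W$ at $o$. Each $v\in W\setminus\{o\}$ writes a
loop hosted by the witness of the edge to its parent. Its predecessors
are the loops of the children of $v$. Its value is the weighted mean of
$b$ over the subtree of $v$, or $b(v)$ if that subtree has weight zero.
\item Node $o$ writes a loop hosted by $o'$, with value $\bar b$. Its
predecessors are the loops of the children of $o$.
\item Root the tree of $W'$ at $o'$. Each $v\in W'\setminus\{o'\}$ hosts
a loop with value $\bar b$, written by the witness of the edge to its
parent. Its predecessor is the loop of the second or third kind hosted
by that parent.
\end{itemize}
Every node of $W$ has a neighbor in $W'$, and so reads estimates of
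$\bar b$.

\emph{Schedule.} Each node writes at most $q+1$ loops and hosts at most
$q+1$. Hence all loops can make one update in a frame of $2(q+1)$ slots,
with the writers going first. Let $d\le2\ell$ be the length of the
longest chain of predecessors of a given loop. This loop makes update
$j$ in frame $2d+j$. Its predecessors have made update $j+1$ by frame
$2d+j-1$, as required. After $4\ell+k$ frames, every loop has made
update $k$.
\end{proof}

Apply Lemmas~\ref{LemForest} and~\ref{LemDeliver} with $W=V$ and
$\bar b=\bar x$. Since $q+1\le3/\kappa$, we obtain
\[
\liminf_{n\to\infty}\frac1n\log\frac1{\Mlin_n}\ge\frac{\kappa\log\omega^2}{6r}.
\]
If $\gamma\ge144$, then $r=1$ and
$\log\omega^2=\log(\gamma/36)\ge\frac14\log(1+\gamma)$. If $\gamma<144$,
then $r\le288/\gamma$ and $\log\omega^2\ge1$, so that
$r^{-1}\log\omega^2\ge\frac1{288}\log(1+\gamma)$. This proves
Theorem~\ref{ThmANN} with $c_0=1/1728$. As $\gamma\to\infty$, the same
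bound gives the constant $1/6-o(1)$. \qed

\section{Discussion}
\label{SecDiscuss}

When only the covariance of the noise is known, a deterministic
averaging protocol is confined to an MSE of order $1/n$ exactly when the
noise can sustain two different executions on the two sides of a cut.
Without such a cut, exponential convergence is possible at every noise
level, although it may require nonlinear updates.

The fast case needs a singular covariance. Adding any independent noise
on every link restores the order $1/n$ by Corollary~\ref{CorModels}(a),
and it would be useful to locate the crossover for nearly singular
$\Sigma$. Our protocols use knowledge of the graph, and we have not
optimized the constants in Theorem~\ref{ThmMain}, which may depend badly
on $G$ and $\Sigma$. The MSE lower bounds do not cover randomized
protocols whose coins are independent of the noise. Finally, the exact
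exponent for node-based noise remains open.

\appendix

\section{Proof of Corollary~\ref{CorGauss}}
\label{AppGauss}

Suppose that there is no masked cut, and use the protocol of
Section~\ref{SecEscalate}. Let $\nu^*$ be the largest $\nu$ over all
stages. Lemma~\ref{LemStage}(ii) and induction give
$A_{\rm end}\le2(1+K_1\nu^*)$. For large $L$, an error of $1/2$ or more
requires~\eqref{EqnFail}, and hence $\nu^*\ge4^{L-1}/K_1$. Now $\nu^*$ is
the largest absolute value among $O(L)$ centered Gaussian variables of
bounded variance. A union bound gives $p_n\le\exp(-e^{cn})$.

Suppose instead that $S$ is a masked cut with $|S|\le m/2$. We use a
change of measure, as is done for noisy feedback in~\cite{KLW11}.
Consider a protocol with worst-case error probability $p$. Run it on the
inputs $\one$ and $-\one$ with the same coins and the same Gaussian noise
$\xi$, and define $z_\tau$ from the resulting signals
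by~\eqref{EqnAttack}. On the input $x=2\one_S-\one$ with noise $\xi+z$,
a node $t\in S$ has its view from the execution on $\one$. So the event
$\theta(t)>1/2$ has probability at least $1-p$. On the same input with
Gaussian noise, it has probability at most $p$.

The vector $z_\tau\in Z$ is determined by the coins and
$\xi_1,\dots,\xi_{\tau-1}$. These noises can be recovered recursively
from the coins and the first $\tau-1$ terms of $\xi+z$. Given the coins
and its own past, $\xi_\tau+z_\tau$ therefore has law $N(z_\tau,\Sigma)$.
By the chain rule, the relative entropy between the two joint laws of
coins and noise is $\frac12\E Q(z)$, which is $O(n)$ by the power
constraint. The data processing inequality gives
$(1-p)\log(1/p)\le O(n)+\log2$, and hence $p\ge e^{-Cn}$. \qed

\section{Proof of Corollary~\ref{CorTime}}
\label{AppTime}

All constants here depend only on $\gamma$ and $\Delta$. Note that
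$\log m=O(D)$.

\emph{Lower bounds.} If $2n<D$, the balls of radius $n$ around two nodes
at distance $D$ are disjoint, so one has at most $m/2$ nodes. Changing
the measurements outside that ball from $-1$ to $1$ changes $\bar x$ by
at least $1$, and does not change the noiseless output at its center.
Thus $M_n\ge1/4$, and $T(\delta)\ge D/2$.

If $G$ is not bipartite, then~\eqref{EqnConverse} at $n=T(\delta)$ gives
$\log(1/\delta)=O(n+\log m)=O(n)$. If $G$ is bipartite, its smaller side
is a masked cut, and the noise~\eqref{EqnAttack} has $Q(z)\le4\gamma mn$.
Then~\eqref{EqnSlow} gives $T(\delta)\ge1/(32\gamma m\delta)$.

\emph{Upper bounds.} If $G$ is not bipartite, then for each node $v$ some
edge has both ends at the same distance from $v$. So $v$ lies on an odd
closed walk of length at most $2D+1$, and reaches every node by an even
walk of length at most $3D+1$. If $G$ is bipartite, shortest paths
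within a side are even. In both cases, breadth-first trees of $H$ have
diameter at most $4D$. With any choice of witnesses they form a
$\Delta$-forest, since a forest has fewer than $\Delta$ edges within one
neighborhood. Lemma~\ref{LemDeliver} therefore achieves an error of norm
$\epsilon$ in $O(D+\log(1/\epsilon))$ rounds. This settles the
non-bipartite case.

Let $G$ be bipartite with sides $V_0,V_1$. Put
$\epsilon=\sqrt\delta/10$ and
$N=\lceil\max\{1,16/(m\delta)\}/\gamma\rceil$. The protocol has three
phases.
\begin{enumerate}
\item By Lemma~\ref{LemDeliver}, give each $v$ an estimate $a(v)$ of the
mean of its own side, with error of norm at most $\epsilon$. Then
$\|a(v)\|\le2$.
\item Each $v$ broadcasts $\sqrt P\,a(v)/2$ for $N$ rounds. One
designated neighbor averages and rescales, obtaining $a(v)+\zeta(v)$,
which has norm at most $4$. By~\eqref{EqnAdm}, the mean of $\zeta$ over
$V_j$ has norm at most $2/\sqrt{\gamma N|V_j|}$.
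\item Each designated neighbor averages the numbers it obtained. The mean
of $a+\zeta$ over $V_j$ is a convex combination of these local averages,
which are held in $V_{1-j}$. After scaling by $1/4$,
Lemma~\ref{LemDeliver} delivers it to all of $V_{1-j}$ with error of norm
at most $4\epsilon$.
\end{enumerate}
Each node now has estimates of both side means, and combines them with
weights $|V_0|/m$ and $|V_1|/m$. The error has norm at most
$5\epsilon+2/\sqrt{\gamma Nm}\le\sqrt\delta$. The number of rounds is
$O(D+\log(1/\delta)+1/(m\delta))$. Since
$\log(1/\delta)\le\log m+1/(m\delta)$, this is $O(D+1/(m\delta))$. \qed

\end{document}
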